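\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\rS}{{\rm S}}
\newcommand{\rR}{{\rm R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Ergodic persuasion without commitment, by watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ergodic persuasion game of A\"id, Bonesini, Callegaro and Campi when the Sender cannot commit. A Receiver with linear-quadratic preferences controls a stable linear diffusion that only the Sender observes. Messages are cheap talk, both players are forward-looking, and they can randomise privately and publicly. We prove that commitment has no value if the Receiver's actions are hidden and can push the state directly in every direction. The Sender then reaches her optimal dynamic commitment cost in a uniform equilibrium, for any pseudo-Lipschitz running cost. The Receiver authenticates the messages by adding to his control a secret noise of vanishing power. When the Sender's cost is quadratic, we determine all equilibrium costs, for any injective control matrix and any linear monitoring of the actions. They are given by two reservation constraints and a positive-real condition in the directions that the secret noise does not enter, hence by a semidefinite program. Whenever such a direction exists, commitment is strictly valuable for some quadratic costs. In an application to smart meters, messages alone shift average consumption, and letting the producer observe the consumer's actions can destroy all gains from communication.
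\end{abstract}

\section{Introduction}

Many decisions concern a quantity that somebody else measures. A household learns its electricity consumption from a meter run by the firm that sells the electricity. An advertiser learns the audience of a campaign from the platform that bills for it. The party that reports has a stake in the decision and could alter the report, and the party that listens has no measurement of its own.

Economic theory offers two benchmarks for such situations. In the cheap talk model of \cite{CS82}, the Sender (she) says whatever suits her and the Receiver (he) discounts it accordingly. In the persuasion model of \cite{KG11}, she binds herself in advance to a reporting rule, and she typically does better. The relevance of persuasion therefore depends on where this commitment comes from.

\cite{ABCC24} bring persuasion to a continuous-time setting in which a forward-looking Receiver \emph{controls} the hidden state. They obtain commitment from hardware: the Sender selects a linear Gaussian device once and cannot touch it afterwards. They leave open the game in which she also acts over time. Their conclusion warns that commitment then becomes a problem again, and asks how it could be sustained.

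\medskip

In this paper we remove commitment altogether, and we show that the Receiver's control over the state can replace it. He adds a small secret noise, a \emph{watermark}, to his action. A Sender who does not see the action cannot separate the watermark from the natural noise, so she cannot distort one without distorting the other. The Receiver can thus measure the cumulated size of her lies, although he never observes the state or his own costs. In turn, the Sender disciplines the Receiver by threatening to fall silent.

We keep the linear dynamics, the linear-quadratic Receiver and the ergodic criterion of \cite{ABCC24}. We assume that the drift matrix is stable, that the control matrix is injective, that the Sender observes the state at no cost, and that a public random seed is available. Strategies may be nonlinear, history dependent and randomised. The outcome is governed by the subspace $V\subset\RR^d$ of directions in which the Receiver can push the state by actions that the Sender does not observe. We obtain three results.

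First, let $V=\RR^d$. Then every feasible pair of long-run costs that both players weakly prefer to silence is the cost of a uniform equilibrium (Theorem~\ref{th:A}). The Sender's cost need only be pseudo-Lipschitz, and the conflict of interest is arbitrary. In particular, she does as well as with commitment to the best dynamic information policy.

Second, let $V$ be arbitrary and the Sender's cost quadratic. We characterise the set of equilibrium costs exactly (Theorem~\ref{th:B}). Her whole incentive problem reduces to one condition on the stationary second moments: a certain transfer function, compressed to $V^\perp$, must be positive real. The set of equilibrium costs is thus given by linear matrix inequalities, and it can only shrink when the Sender monitors more of the actions.

Third, the condition $V=\RR^d$ is sharp: if it fails, commitment is strictly valuable for some quadratic costs (Corollary~\ref{cor:value}). In particular, controllability of the state is not enough.

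The equilibria are exact for the ergodic criterion, and they are $\varepsilon$-equilibria for all sufficiently long horizons. We make no claim about exact equilibria of discounted games.

\medskip

We apply the results to the smart meter model of \cite{ABCC24}. There, a static device cannot move average consumption, and it is useless to a producer whose profit is convex in consumption. We find that, outside a knife-edge case, an uncommitted producer who does not see the consumer's actions beats every static device and moves the average. If her profit is strictly convex and she does see the actions, every equilibrium gives the costs of silence.

\paragraph{Literature review.}
The closest games are those of \cite{RSV13} and \cite{Jain26}, where the state is an exogenous finite Markov chain. The first paper characterises limit equilibrium payoffs for a class of chains of renewal type. The second treats a Sender who gets no feedback. For the same class of chains, it reaches the persuasion payoff when her preferences are state independent. With an exogenous state, the Sender can always report a fictitious path that has the right law. This constraint also underlies the credible persuasion of \cite{LL24} and the quota mechanisms of \cite{JS07} and \cite{ET13}. Our necessity proof follows the same principle. What is new is that hidden control removes the constraint in the directions of $V$, and that what remains can be computed. \cite{BQ24} replace commitment with public records of past accuracy, which are absent here. For Gaussian signalling with quadratic costs, see \cite{SYG20} and \cite{SB22}.

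Watermarking comes from secure control. It was introduced by \cite{MS09}. \cite{SK17} proved, for several classes of discrete-time linear systems, that a sensor passing suitable tests can only add a distortion of zero power. Lemma~\ref{lem:water} is a quantitative continuous-time version of their argument, with a watermark of vanishing power. In their work the controller is honest by assumption, whereas our Receiver must be induced to obey by a Sender who sees neither his action nor his watermark. In contract theory, \cite{Rahman12} uses secret random actions to test a monitor, with monetary transfers. Future information serves as a reward in \cite{Ball23} and \cite{ZMRT24}, with commitment and observed actions. Statistical review strategies go back to \cite{Radner85}.

\paragraph{Paper's roadmap.}
Section~\ref{sec:app} presents the application. Section~\ref{sec:theory} defines the game, states the results and proves them. Section~\ref{sec:res} solves the application and Section~\ref{sec:concl} concludes. An approximation lemma is proved in the Appendix.

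\paragraph{Notation.}
We write $\|u\|_t^2:=\int_0^t|u_s|^2\D s$. A matrix is \emph{stable} if its eigenvalues have negative real parts. A function $h$ is \emph{pseudo-Lipschitz} if $|h(p)-h(p')|\le C(1+|p|+|p'|)|p-p'|$, and \emph{quadratic} if it is a polynomial of degree at most two. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\section{Application: the credibility of smart meters}\label{sec:app}

In the representative consumer model of \citet[Section~2.1]{ABCC24}, consumption follows
\[
\D X_t=-\kappa(X_t-\ell)\D t+v_t\D t+\D W_t ,
\]
where $v$ is the consumer's effort. The running costs of the consumer and of the producer are
\[
f(x,v)=u_0(x-\ell)^2+(p_0+p_1x)x+\frac{v^2}{2\gamma},\qquad g(x)=(g_0-p_0)x+k_{\rm I}x^2 .
\]
Here $k_{\rm I}:=g_1-p_1$ measures the mispricing of production, and the other parameters are positive. The producer installs a meter with output $bX_t\D t$ plus white noise. Set
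\[
\beta:=\sqrt{\kappa^2+2\gamma(u_0+p_1)},\qquad m_\infty:=\frac{(\kappa^2+2\gamma u_0)\ell-\gamma p_0}{\beta^2}.
\]
It is shown there that stationary consumption has mean $m_\infty$ for every $b$, and a variance that decreases from $1/(2\kappa)$ to $1/(2\beta)$ as $b$ grows. Hence the producer gains nothing from a meter when $k_{\rm I}\le0$.

A meter, however, is run by software that the producer can update. Suppose that she reads $X$ and displays what she pleases. Can the display still be believed, and what does she lose? Does it help her if the meter also identifies the effort $v$? These questions are answered in Section~\ref{sec:res}.

\section{Linear-quadratic ergodic game without commitment}\label{sec:theory}

Let $W$ be a $d$-dimensional Brownian motion and let $\omega_0,\omega_\rS,\omega_\rR$ be uniform random variables, all four independent. The seed $\omega_0$ is public and the other two are private. Each seed can be split into countably many independent ones. A \emph{control} is an $\RR^r$-valued process, progressively measurable for the filtration generated by $W$ and the seeds. The state and the average costs are
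\[
\D X_t=(AX_t+Bv_t+c)\D t+\D W_t,\qquad X_0=x_0,
\]
\[
J^\rR_T:=\frac1T\EE\int_0^Tf(X_t,v_t)\D t,\qquad J^\rS_T:=\frac1T\EE\int_0^Tg(X_t,v_t)\D t .
\]

\begin{assumption}\label{ass}
The following hold throughout.
\begin{itemize}
\item[i)] $A$ is stable and $B\in\RR^{d\times r}$ is injective, with $r\ge1$.
\item[ii)] $f(x,v)=x^\top F_2x+F_1^\top x+F_0+v^\top C_2v+C_1^\top v$, with $F_2\ge0$ and $C_2>0$.
\item[iii)] $g$ is pseudo-Lipschitz.
\end{itemize}
\end{assumption}
After a translation of the state we take $c=0$.

The Receiver observes only the messages and the seeds $\omega_0,\omega_\rR$. The Sender observes $X$ and $\int_0^\cdot Ov_s\D s$, where $O$ is a given matrix. Actions are hidden if $O=0$ and fully observed if $O=I$. Set
\[
V:=B(\ker O),\qquad U:=V^\perp .
\]
Thus $V=\RR^d$ if and only if $r=d$ and $O=0$. Since $\Pi_UB$ vanishes on $\ker O$, the vector $\Pi_UBv$ is a linear function of $Ov$. The Sender can therefore recover $\Pi_UW$.

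\begin{definition}
A \emph{strategy of the Sender} is a Borel non-anticipative map that produces a c\`adl\`ag message process $M$ from $\omega_0,\omega_\rS$ and the paths she observes. Messages lie in a Euclidean space containing $\RR^d$.

A \emph{strategy of the Receiver} consists of deterministic dates $0=\tilde t_0<\tilde t_1<\dots\to\infty$ and Borel maps that produce $v|_{[\tilde t_k,\tilde t_{k+1})}\in L^2$ from $\omega_0,\omega_\rR$ and $M|_{[0,\tilde t_k]}$. We require that $\limsup_T T^{-1}\EE\|v\|_T^2<\infty$ against every strategy of the Sender.
\end{definition}

The dates are chosen by the Receiver and their spacing may tend to zero. As with the delayed strategies of \cite{BCR04}, they ensure by induction that each pair of strategies generates a unique play. We use the standard equilibrium notions for undiscounted games, see \cite{Hart85}.

\begin{definition}
A pair of strategies is an \emph{equilibrium} with cost $j=(j^\rS,j^\rR)$ if, for $i\in\{\rS,\rR\}$, we have $J^i_T\to j^i$, and $\liminf_TJ^i_T\ge j^i$ under every deviation of player $i$. It is \emph{uniform} if moreover $\liminf_T\inf J^i_T\ge j^i$, where the infimum runs over the deviations of player $i$. The set of equilibrium costs is denoted by $\mathcal E$.
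\end{definition}

\subsection{Main results}

Let $v_0$ minimise $v\mapsto f(-A^{-1}Bv,v)$, and put $y_0:=-A^{-1}Bv_0$. The long-run costs $(J_0^\rS,J_0^\rR)$ of the constant control $v_0$ are the \emph{costs of silence}. A \emph{punishment} is a bounded periodic deterministic control $v^p$. We write $J^\rS(v^p)$ for its long-run cost to the Sender, and
\[
J^\rS_{\max}:=\sup_{v^p}J^\rS(v^p)\in[J_0^\rS,+\infty].
\]
A pair $j\in\RR^2$ is \emph{feasible} if there are horizons $T_n\to\infty$ and square-integrable controls $v^n$ on $[0,T_n]$ under which $(J^\rS_{T_n},J^\rR_{T_n})\to j$ and $\EE|X_{T_n}|^2=o(T_n)$. Feasibility ignores all incentives.

\begin{theorem}[Hidden actions of full rank]\label{th:A}
Let $V=\RR^d$. Let $j$ be feasible, with $j^\rR\le J_0^\rR$ and $j^\rS\le J^\rS(v^p)$ for some punishment $v^p$. Then $j$ is the cost of a uniform equilibrium. Conversely, for any $V$, every $j\in\mathcal E$ is feasible and satisfies $j^\rR\le J_0^\rR$ and $j^\rS\le J^\rS_{\max}$.
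\end{theorem}

The hypothesis on $j^\rS$ holds if $j^\rS\le J_0^\rS$, and also if $j^\rS<J^\rS_{\max}$.

For general $V$ we take $g$ quadratic, with second-order part $x^\top G_{xx}x+2x^\top G_{xv}v+v^\top G_{vv}v$, where $G_{xx}$ is symmetric. No sign condition is imposed. Define
\[
\Gamma:=\int_0^\infty e^{A^\top s}G_{xx}e^{As}\D s,\qquad L:=G_{xv}+\Gamma B,
\]
\[
\mathbf Z^i_t:=\int_0^te^{A(t-s)}\D W^i_s\in\RR^{d\times d},\qquad Z_t:=\sum_{i=1}^d\mathbf Z^i_te_i=\int_0^te^{A(t-s)}\D W_s .
\]
We write $Z=Z^U+Z^V$ for the parts driven by $\Pi_UW$ and $\Pi_VW$. The vector $S:=(X-Z,\mathbf Z^1,\dots,\mathbf Z^d)$ solves a linear equation
\[
\D S_t=(\mathbf AS_t+\mathbf Bv_t)\D t+\mathbf D\,\D W_t,
\]
where $\mathbf A$ is block diagonal with blocks $A$. The state $X$ is a linear function of $S$.

A positive semi-definite matrix $\mm$ with $\mm_{11}=1$ can be read as the matrix of second moments of $(1,S,v)$. It then defines an expectation $\EE_\mm$ on quadratic functions of $(S,v)$. We call $\mm$ \emph{stationary} if
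\begin{equation}\label{eq:stat}
\EE_\mm[\mathbf AS+\mathbf Bv]=0,\qquad
\EE_\mm\big[(\mathbf AS+\mathbf Bv)S^\top+S(\mathbf AS+\mathbf Bv)^\top\big]+\mathbf D\mathbf D^\top=0 .
\end{equation}
Put $j(\mm):=(\EE_\mm g(X,v),\EE_\mm f(X,v))$. Let $N=N(\mm)$ be the $d\times d$ matrix with columns $Ne_i:=-\EE_\mm[(\mathbf Z^i)^\top Lv]$. Both $j$ and $N$ are linear in $\mm$.

\begin{definition}
A stationary $\mm$ is \emph{credible} if
\begin{equation}\label{eq:PR}
\operatorname{Re}\big(u^*N^\top(\mathrm i\omega I-A)^{-1}u\big)\ge0\qquad\text{for all }\omega\in\RR,\ u\in U+\mathrm iU .
\end{equation}
\end{definition}

We recall the positive-real form of the Kalman--Yakubovich--Popov lemma \citep[Theorem~1]{Rantzer96}. If $A_1$ is stable and $(A_1,B_1)$ is controllable, the Hermitian part of $H_1(\mathrm i\omega I-A_1)^{-1}B_1$ is positive semi-definite for all $\omega$ if and only if some symmetric $P$ satisfies $A_1^\top P+PA_1\le0$ and $PB_1=H_1^\top$. We apply it on the smallest $A$-invariant subspace $\mathcal D$ containing $U$. It shows that \eqref{eq:PR} holds if and only if there is a symmetric matrix $P$ such that, with $Q:=-(A^\top P+PA)$,
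\begin{equation}\label{eq:LMI}
x^\top Qx\ge0\quad\text{and}\quad x^\top(N-P)\Pi_U=0\qquad\text{for all }x\in\mathcal D .
\end{equation}

\begin{theorem}[Arbitrary rank and monitoring]\label{th:B}
Let $g$ be quadratic and $V$ arbitrary. Then
\[
\mathcal E=\big\{j(\mm):\ \mm\text{ stationary and credible},\ j^\rR(\mm)\le J_0^\rR,\ j^\rS(\mm)\le J^\rS_{\max}\big\}.
\]
This set is compact and convex, and each of its points is the cost of a uniform equilibrium.
\end{theorem}

By \eqref{eq:stat} and \eqref{eq:LMI}, the Sender's best equilibrium cost is the value of a semidefinite program in $(\mm,P)$. The constraint involving $J^\rS_{\max}$ can be dropped from this program, since silence is credible. By \eqref{eq:PR}, $\mathcal E$ grows with $V$.

The \emph{commitment value} $J^\rS_{\rm c}$ is the infimum of $\limsup_TJ_T^\rS$ over the pairs of strategies in which the Receiver's strategy minimises $\limsup_TJ_T^\rR$ against the Sender's.

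\begin{corollary}[The value of commitment]\label{cor:value}
If $V=\RR^d$, then for all $f,g$ satisfying Assumption~\ref{ass} some uniform equilibrium has $j^\rS=J^\rS_{\rm c}$. If $V\ne\RR^d$, there are quadratic $f,g$ satisfying Assumption~\ref{ass} for which $\min_{j\in\mathcal E}j^\rS>J^\rS_{\rm c}$.
\end{corollary}

The proofs use three elementary estimates. Let $Y[u]_t:=\int_0^te^{A(t-s)}Bu_s\D s$, and let $(s_l)$ be dates at least one unit apart. Since $e^{At}$ decays exponentially,
\begin{equation}\label{eq:young}
\|Y[u]\|_t^2+\sum_{s_l\le t}|Y[u]_{s_l}|^2\le C\|u\|_t^2,\qquad
\Big\|\sum_l\mathbf 1_{\{\cdot\ge s_l\}}e^{A(\cdot-s_l)}x_l\Big\|_t^2\le C\sum_{s_l\le t}|x_l|^2 .
\end{equation}
For pseudo-Lipschitz $h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:PL}
\EE\int_0^T|h(\Phi_t)-h(\Phi'_t)|\D t\le C\big(T+\EE\|\Phi\|_T^2+\EE\|\Phi'\|_T^2\big)^{1/2}\big(\EE\|\Phi-\Phi'\|_T^2\big)^{1/2},
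\end{equation}
and the same holds with all integrals restricted to a random subinterval. Finally, if $c_2>0$ is the least eigenvalue of $C_2$, then $f(x,v)\ge\frac34c_2|v|^2-C(1+|x|)$. Therefore
\begin{equation}\label{eq:coer}
\EE\int_s^tf(X,v)\ge\frac{c_2}2\,\EE\int_s^t|v|^2-C\big(t-s+\EE|X_s|\big).
\end{equation}

\subsection{Undetectable lies}

We begin with the necessary conditions.

\begin{proposition}\label{prop:nec}
Every $j\in\mathcal E$ is feasible and satisfies $j^\rR\le J_0^\rR$ and $j^\rS\le J^\rS_{\max}$. If $g$ is quadratic, then $j=j(\mm)$ for some stationary and credible $\mm$.
\end{proposition}

\begin{proof}
\emph{Step 1: feasibility and reservation costs.} Under any pair of strategies, $T^{-1}\EE\|X\|_T^2$ is bounded by \eqref{eq:young}. So there are horizons $T_n\to\infty$ along which $\EE|X_{T_n}|^2$ is bounded. In particular $j$ is feasible. The deviation $v\equiv v_0$ gives $j^\rR\le J_0^\rR$.

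Let the Sender deviate to $M\equiv0$, so that $v$ is independent of $W$, and take such horizons for this play. Fix a realisation of $v$ and extend $v|_{[0,T_n)}$ periodically. By truncation and \eqref{eq:PL}, the long-run cost of this control is at most $J^\rS_{\max}$. This cost is the expected average of $g$ over $[0,T_n]$ when the state starts at $(I-e^{AT_n})^{-1}Y[v]_{T_n}+Z_\infty$, where $Z_\infty$ is an independent draw from the stationary law of $Z$. These starting points are bounded in $L^2$. By \eqref{eq:PL}, $J^\rS_{T_n}\le J^\rS_{\max}+O(T_n^{-1/2})$, and so $j^\rS\le J^\rS_{\max}$.

\emph{Step 2: moments.} Let $g$ be quadratic and return to the equilibrium play. Along a subsequence of its horizons $T_n$, the time averages of the second moments of $(1,S,v)$ converge to some $\mm$. It\^o's formula for $S$ and $SS^\top$ gives \eqref{eq:stat}, and $j=j(\mm)$.

\emph{Step 3: simulated noise.} Split the Sender's seed in two. Let $W'$ be a Brownian motion such that $W'-W$ is a non-anticipative function of $\Pi_UW$ and of the second half of the seed. Let $Z'$ be built from $W'$ as $Z$ is from $W$. The Sender can compute $X':=X+Z'-Z$. Let her apply her equilibrium strategy, with the first half of the seed, to $X'$ in place of $X$. Since $\D X'=(AX'+Bv)\D t+\D W'$, the triple $(X',M,v)$ is the equilibrium play driven by $W'$.

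Put $Y:=X-Z=X'-Z'$ and $\tilde g(z):=g(z,0)-g(0,0)$. Then
\begin{equation}\label{eq:split}
g(Y+Z,v)=g(Y,v)+\tilde g(Z)+2Z^\top(G_{xx}Y+G_{xv}v).
\end{equation}
Since $A^\top\Gamma+\Gamma A=-G_{xx}$, It\^o's formula for $Z^\top\Gamma Y$ gives
\[
\EE\int_0^TZ^\top(G_{xx}Y+G_{xv}v)=\EE\int_0^TZ^\top Lv-\EE[Z_T^\top\Gamma Y_T].
\]
The same identities hold for the equilibrium play, that is, with $Z'$ in place of $Z$. So the deviation changes $J^\rS_{T_n}$ by
\begin{equation}\label{eq:gain}
-\frac2{T_n}\EE\int_0^{T_n}(Z'_t-Z_t)^\top Lv_t\,\D t+o(1).
\end{equation}

\emph{Step 4: all-pass lies.} We take for $W'$ a non-canonical representation of Brownian motion in the sense of \cite{Levy56}. Fix $\omega\in\RR$, $u\in U+\mathrm iU$ and $\lambda>0$. Let $\Upsilon$ be the $2\times d$ matrix with rows $\operatorname{Re}u^\top$ and $\operatorname{Im}u^\top$. Set
\[
\Omega_\lambda:=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}-\frac\lambda2\Upsilon\Upsilon^\top,\quad
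\D\chi=\Omega_\lambda\chi\,\D t+\sqrt\lambda\,\Upsilon\D W,\quad
\D W'=\D W-\sqrt\lambda\,\Upsilon^\top\chi\,\D t,
\]
where $\chi_0\sim\mathcal N(0,I_2)$ is drawn from the seed. As $\Omega_\lambda+\Omega_\lambda^\top+\lambda\Upsilon\Upsilon^\top=0$, we have $\EE[\chi_t\chi_t^\top]=I_2$. It follows that $\frac{\D}{\D t}\EE[\chi_tW_t'^\top]=\Omega_\lambda\EE[\chi_tW_t'^\top]$, whence $\EE[\chi_tW_s'^\top]=0$ for $s\le t$. All these variables are jointly Gaussian, so $\chi_t$ is independent of $W'|_{[0,t]}$. Thus $W'$ is a martingale in its own filtration, and by L\'evy's characterisation it is a Brownian motion.

For $s>t$ we have $\partial_s\EE[\chi_tW_s'^\top]=-\sqrt\lambda\,e^{\Omega_\lambda^\top(s-t)}\Upsilon$. Since $Z'_t-Z_t=-\sqrt\lambda\int_0^te^{A(t-s)}\Upsilon^\top\chi_s\D s$, Gaussian projection yields
\[
\EE\big[Z'_t-Z_t\,\big|\,W'|_{[0,t]}\big]=\lambda\int_0^te^{A(t-s)}\Lambda_\lambda(s)\D W'_s,\qquad
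\Lambda_\lambda(s):=\int_0^se^{Aq}\Upsilon^\top e^{\Omega_\lambda^\top q}\Upsilon\,\D q .
\]
The action $v_t$ is a function of $W'|_{[0,t]}$ and of seeds independent of $(W,\chi_0)$. We may therefore insert this projection in \eqref{eq:gain}. Moreover $\Lambda_\lambda(s)$ converges as $s\to\infty$, and $\int_0^te^{A(t-s)}\Lambda\,\D W_s=\sum_i\mathbf Z^i_t\Lambda e_i$ for a constant matrix $\Lambda$. By the definition of $N$, \eqref{eq:gain} tends to $2\lambda\Tr(N^\top\Lambda_\lambda(\infty))$. In equilibrium this limit is nonnegative.

Finally, $\Upsilon^\top e^{\Omega_0^\top q}\Upsilon=\operatorname{Re}(e^{-\mathrm i\omega q}uu^*)$. So $\Lambda_\lambda(\infty)\to\operatorname{Re}((\mathrm i\omega I-A)^{-1}uu^*)$ as $\lambda\to0$, which proves \eqref{eq:PR}.
\end{proof}

\subsection{Stationary rules and review rounds}\label{sec:round}

We turn to the construction of equilibria. Fix a target $j$ and a punishment $v^p$ with $j^\rR\le J_0^\rR$ and $j^\rS\le J^\rS(v^p)$. We treat two cases together.
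\begin{itemize}
\item[] \emph{Case 1.} $V=\RR^d$ and $j$ is feasible.
\item[] \emph{Case 2.} $g$ is quadratic and $j=j(\mm)$ with $\mm$ stationary and credible. We fix $P,Q$ as in \eqref{eq:LMI} and put $H:=-(A^\top N+NA)$.
\end{itemize}

\paragraph{Rules.}
Fix a mesh $\delta>0$ and let $t_k:=k\delta$. The intervals $[t_k,t_{k+1})$ are the \emph{cells}, and $\overline u$ denotes the function obtained by averaging $u$ over each cell. A sequence of \emph{reports} $m=(m_k)_{k\ge1}$ in $\RR^d$ is identified with the step function equal to $0$ on $[0,t_1)$ and to $m_k$ on $[t_k,t_{k+1})$. The exact reports are
\[
m^\circ_k:=(W_{t_k}-W_{t_{k-1}})/\delta .
\]
A \emph{rule} turns reports into a recommended action $a[m]$.

In Case 1 we use \emph{block rules}. The cells are grouped into blocks of equal length, each with its own public seed. On each cell, $a[m]$ is constant. Its value is a bounded Lipschitz function of the block's seed and of the reports about the earlier cells of the block, and these functions are the same in all blocks. We put $b:=0$.

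In Case 2 we use \emph{linear rules}:
\[
a[m]=b+K\xi,\qquad \dot\xi=\Theta\xi+Gm,\quad\xi_0=0 .
\]
Here $\Theta$ is stable, and $b$ is an affine function of a stationary Ornstein--Uhlenbeck process with stable drift, generated by the public seed. We also set
\[
R:=-\int_0^\infty e^{A^\top s}LKe^{\Theta s}\D s,\qquad N_a:=RG,
\]
and we define the reported counterparts of $Z^U,Z^V,Z$ by
\[
\dot\zeta^U=A\zeta^U+\Pi_Um,\qquad\dot\zeta^V=A\zeta^V+\Pi_Vm,\qquad\zeta^U_0=\zeta^V_0=0,\qquad\zeta:=\zeta^U+\zeta^V .
\]

From now on, constants $C$ depend only on the model, the target (including $\mm$ and $P$) and $v^p$. Constants $C_a$ and terms $o(T)$ may also depend on the rule and on the parameter $\varepsilon$ below. None of them depends on a deviation. Both kinds of rules satisfy
\begin{equation}\label{eq:R1}
\|a[m]-a[m']\|_t\le C_a\|m-m'\|_t,\qquad |a[m]_t|\le C_a\big(1+|b_t|+\sup_{s\le t}|m_s|\big).
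\end{equation}

Let $a^\circ:=a[m^\circ]$ and $X^\circ:=Z+Y[a^\circ]$. Let $\Phi^\circ$ collect $a^\circ,\overline{a^\circ},b,Y[a^\circ],Z^U,Z^V$ and, in Case 2, the processes $\zeta^U,\zeta^V$ driven by $m^\circ$. For every pseudo-Lipschitz $h$ there is a number $\langle h\rangle$ such that
\begin{equation}\label{eq:R2}
\EE\sup_{t\le T}\Big|\int_0^t\big(h(\Phi^\circ_s)-\langle h\rangle\big)\D s\Big|=o(T),\qquad \EE\sup_{t\le T}|\Phi^\circ_t|^2\le C_a\log^2T\quad(T\ge2).
\end{equation}
Indeed, up to an exponentially decaying term, the restrictions of $\Phi^\circ$ to successive blocks (or cells) form a stationary sequence that is a function of an i.i.d.\ sequence. The first claim follows from Birkhoff's theorem and uniform integrability. The second holds because the supremum of $|\Phi^\circ|$ over a cell has Gaussian tails, uniformly in the cell. The same statements hold for the states driven by $v_0$ and by $v^p$.

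\begin{lemma}\label{lem:rule}
For every $\varepsilon\in(0,1)$ there is a rule with $\delta\le\varepsilon$ such that
\[
|\langle g(X^\circ,a^\circ)\rangle-j^\rS|+|\langle f(X^\circ,a^\circ)\rangle-j^\rR|\le\varepsilon,\qquad\langle|a^\circ|^2\rangle\le C,\qquad\langle|a^\circ-\overline{a^\circ}|^2\rangle\le\varepsilon^2 .
\]
In Case 2 we may also require $|N_a-N|\le\varepsilon$ and $\langle|\zeta^U-Z^U|^2+|\zeta^V-Z^V|^2\rangle\le\varepsilon^2$.
\end{lemma}

The proof is in Appendix~\ref{app}. We fix $\varepsilon$ and such a rule.

\paragraph{Rounds.}
A \emph{round} has length $T=n\delta$, with $n$ large, and uses fresh parts of the seeds. At its start we reset the clock and the processes $W$ and $Z$ to zero. The state is then $X_t=e^{At}X_0+\check X_t$, where $\check X:=Z+Y[v]$ and $X_0$ is inherited from earlier play. Let $\mathcal G_t$ be generated by the earlier play, the seeds and $W|_{[0,t]}$.

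\emph{The Sender's prescription.} At $t_k$, $1\le k<n$, she computes recursively the residual
\[
\mu_k:=\frac1\delta\Big(X_{t_k}-X_{t_{k-1}}-\int_{t_{k-1}}^{t_k}\big(AX_s+Ba[\mu]_s\big)\D s\Big).
\]
Let $\sigma$ be the first date $t_k$ at which
\begin{equation}\label{eq:Stest}
\delta\sum_{l\le k}|\mu_l|^2>kd+T^{3/4},
\end{equation}
with $\sigma:=T$ if there is none. Her message is the step function $\mu$ before $\sigma$, and $0$ from $\sigma$ on.

\emph{The Receiver's prescription.} He reads $m_k:=M_{t_k}$ if this is a vector of $\RR^d$ of norm at most $\log T$, and $m_k:=0$ otherwise. He draws private i.i.d.\ watermarks $\theta_k\sim\mathcal N(0,\Pi_V)$, and lets $\eta_k\in\ker O$ solve $B\eta_k=\theta_k$. Put $\varrho:=T^{-1/6}$. Until a time $\tau$ he plays
\[
v_t=a[m]_t+\varrho\,\eta_k,\qquad t\in[t_{k-1},t_k),
\]
and from $\tau$ on he plays $v^p_t$. To define $\tau$, write $a=a[m]$ and set
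\[
\varsigma:=\frac1\delta+\varrho^2,\qquad\hat\mu_k:=\frac{\varsigma}{\varrho}\,\theta_k,\qquad
\Delta_k:=\delta\sum_{l\le k}\big(|\Pi_Vm_l|^2-2m_l^\top\hat\mu_l+\varsigma\dim V\big).
\]
In Case 2 set also
\[
\varphi:=g(Y[a],a)-2(\zeta^V)^\top H\zeta^U-(\zeta^U)^\top Q\zeta^U .
\]
Then $\tau$ is the first time $t$, capped at $T$, at which one of the following occurs:
\begin{itemize}
\item[(T1)] $t=t_k$ and $\Delta_k>T^{3/4}$;
\item[(T2)] $\|a\|_t^2+\|\zeta^U\|_t^2+\|\zeta^V\|_t^2\ge\hat CT$, the last two terms being omitted in Case 1;
\item[(T3)] in Case 2 only, $\int_0^t(\varphi_s-\langle\varphi\rangle)\D s\le-\varepsilon T$.
\end{itemize}
Here $\hat C$ is one plus the long-run average, under exact reports, of the integrand in (T2). Thus $\hat C\le C$. The control on $[t_k,t_{k+1})$ is determined by $m_1,\dots,m_k$ and the seeds, as required.

\subsection{The Receiver's problem}

A message arrives only after the noise it describes. Hence the Receiver cannot offset that noise, and any departure from the recommendation inflates the sum in \eqref{eq:Stest}, unless it averages out within the cells.

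\begin{proposition}\label{prop:R}
If the Sender follows her prescription, then under every strategy of the Receiver
\[
\EE\int_0^Tf(X,v)\ge(j^\rR-C\varepsilon)T-\varepsilon\,\EE|X_0|^2-o(T).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: what the test enforces.} We have $\mu_k=m_k^\circ+w_k$, where $w_k$ is the average of $B(v-a[\mu])$ over $[t_{k-1},t_k)$. Messages are constant on cells, so $w_k$ is $\mathcal G_{t_{k-1}}$-measurable. Put
\[
\Xi_k:=-2\sum_{l\le k}w_l^\top(W_{t_l}-W_{t_{l-1}})-\frac\delta2\sum_{l\le k}|w_l|^2 .
\]
The process $e^{\Xi_k/4}$ is a positive martingale starting at $1$, so $\EE\max_k\Xi_k\le4$. When $t_k<\sigma$, inequality \eqref{eq:Stest} fails, which reads
\[
\frac\delta2\sum_{l\le k}|w_l|^2\le T^{3/4}+\Xi_k-\sum_{l\le k}\big(\delta|m^\circ_l|^2-d\big).
\]
By Doob's inequality, $\EE[\delta\sum_{t_l<\sigma}|w_l|^2]\le C_aT^{3/4}$. Let $\sigma^-:=\sigma-\delta$. As $B$ is injective, this bounds $\EE\|\overline{v-a[\mu]}\|^2_{\sigma^-}$. By \eqref{eq:R1}, it also bounds $\EE\|a[\mu]-a^\circ\|_{\sigma^-}^2$. Hence
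\begin{equation}\label{eq:obey}
\EE\|\overline{v-a^\circ}\|_{\sigma^-}^2=o(T).
\end{equation}

\emph{Step 2: a reference control.} Let $v^*:=a^\circ$ on $[0,\sigma)$ and $v^*:=v_0$ on $[\sigma,T]$. Put $X^*:=Z+Y[v^*]$ and $u:=v-v^*$. After $\sigma$ we have $X_t^*=Z_t+y_0+e^{A(t-\sigma)}(Y[a^\circ]_\sigma-y_0)$. By \eqref{eq:R2} and \eqref{eq:PL},
\[
\EE\int_0^Tf(X^*,v^*)=\EE\big[\langle f(X^\circ,a^\circ)\rangle\sigma+J_0^\rR(T-\sigma)\big]+o(T)\ge(j^\rR-\varepsilon)T-o(T).
\]
Denote the partial gradients of $f$ by $f_x(x)$ and $f_v(v)$, and define
\[
p_t:=\int_t^Te^{A^\top(s-t)}f_x(X^*_s)\D s,\qquad\pi_t:=f_v(v^*_t)+B^\top p_t .
\]
Since $X-X^*=e^{A\cdot}X_0+Y[u]$, convexity and Fubini's theorem give, path by path,
\begin{equation}\label{eq:convex}
\int_0^Tf(X,v)\ge\int_0^Tf(X^*,v^*)+p_0^\top X_0+\int_0^T\big(\pi^\top u+c_2|u|^2\big).
\end{equation}
By \eqref{eq:R2} and Lemma~\ref{lem:rule},
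\[
\EE\sup_{t\le T}\big(|X_t^*|^2+|p_t|^2+|\pi_t|^2\big)=o(T),\qquad\EE\big(\|\pi\|_T^2+\|\dot p\|_T^2\big)\le CT+o(T).
\]
In particular $\EE[p_0^\top X_0]\ge-\varepsilon\EE|X_0|^2-o(T)$.

\emph{Step 3: the last integral in \eqref{eq:convex}.} The interval $[0,\sigma^-)$ is a union of cells. On it, $\int\pi^\top u=\int(\pi-\overline\pi)^\top u+\int\overline\pi^\top\overline u$, so its contribution is at least
\[
-\frac1{4c_2}\|\pi-\overline\pi\|_{\sigma^-}^2-\|\pi\|_T\|\overline u\|_{\sigma^-}.
\]
We have $\|\pi-\overline\pi\|_{\sigma^-}\le C\|a^\circ-\overline{a^\circ}\|_T+C\delta\|\dot p\|_T$. With \eqref{eq:obey}, the expected contribution is at least $-C\varepsilon^2T-o(T)$.

The cell $[\sigma^-,\sigma)$ contributes at least $-\sup_t|\pi_t|^2/(4c_2)$, whose expectation is $o(T)$.

On $[\sigma,T)$ the messages are null, so $u$ is $\mathcal G_\sigma$-measurable there. We may replace $\pi_t$ by
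\[
\hat\pi_t:=\EE[\pi_t\mid\mathcal G_\sigma]=f_v(v_0)+B^\top\int_t^Te^{A^\top(s-t)}f_x\big(y_0+e^{A(s-\sigma)}(X^*_\sigma-y_0)\big)\D s .
\]
The first-order condition for $v_0$ is $f_v(v_0)+B^\top\int_0^\infty e^{A^\top s}f_x(y_0)\D s=0$. Hence, for some $\alpha>0$,
\[
|\hat\pi_t|\le Ce^{-\alpha(T-t)}+Ce^{-\alpha(t-\sigma)}|X^*_\sigma-y_0| .
\]
The expected contribution is at least $-\EE\int_\sigma^T|\hat\pi|^2/(4c_2)=-o(T)$.
\end{proof}

\subsection{The Sender's problem}

Let the Receiver follow his prescription and the Sender use any strategy. Consider the \emph{unstopped play}, in which he plays $a[m]+\varrho\eta$ during the whole round. It agrees with the actual play up to and including the message at time $\tau$, so it yields the same $\tau$. In this subsection $m$, $a$, $\xi$, $\zeta^U$, $\zeta^V$ refer to the unstopped play.

\begin{lemma}[Watermark]\label{lem:water}
Under every strategy of the Sender, $\EE\|\Pi_V(m-m^\circ)\|_\tau^2\le C_aT^{3/4}$.
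\end{lemma}

\begin{proof}
Define $\widetilde W$ by $\widetilde W_0=0$ and $\D\widetilde W=\D W+\varrho\theta_k\D t$ on $[t_{k-1},t_k)$. Its normalised increments are $\tilde\mu_k:=m_k^\circ+\varrho\theta_k$. In the unstopped play,
\[
\D X=(AX+Ba[m])\D t+\D\widetilde W,\qquad Ov=Oa[m].
\]
By induction over the cells, $m$ is a function of $\widetilde W$, of $(\omega_0,\omega_\rS)$ and of the earlier play.

Put $\nu_k:=\hat\mu_k-\Pi_V\tilde\mu_k$. For $t\in[t_{k-1},t_k]$, both $\hat\mu_k$ and $\Pi_V\tilde\mu_k$ have covariance $\varsigma(t-t_{k-1})\Pi_V$ with $\widetilde W_t-\widetilde W_{t_{k-1}}$. Both are independent of the increments of $\widetilde W$ in the other cells. So the Gaussian sequence $(\nu_k)$ is independent of $\widetilde W$. The pair $(\nu,\widetilde W)$ is independent of $(\omega_0,\omega_\rS)$ and the earlier play, so $\nu$ is independent of $m$. The $\nu_k$ are i.i.d.\ and centred, with $\EE|\nu_k|^2\le C_a\varrho^{-2}$. Expanding the square gives
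\begin{equation}\label{eq:score}
\Delta_k=\delta\sum_{l\le k}|\Pi_V(m_l-\tilde\mu_l)|^2-2\delta\sum_{l\le k}m_l^\top\nu_l-\delta\sum_{l\le k}\big(|\Pi_V\tilde\mu_l|^2-\varsigma\dim V\big).
\end{equation}
The last two sums are martingales. Since $|m_l|\le\log T$, Doob's inequality bounds the expectations of their maximal absolute values by $C_a\varrho^{-1}\sqrt T\log T=C_aT^{2/3}\log T$. By (T1), $\Delta_k\le T^{3/4}$ whenever $t_k<\tau$. Hence $\EE\|\Pi_V(m-\tilde\mu)\|_\tau^2\le C_aT^{3/4}$. Finally, $\EE\|\tilde\mu-m^\circ\|_T^2\le dT^{2/3}$.
\end{proof}

In the directions of $U$ the Sender can lie without being detected. The next identity shows that this does not pay. We write $h\simeq h'$ if $\EE\sup_{t\le T}|\int_0^t(h-h')|=o(T)$.

\begin{lemma}\label{lem:id}
In Case 2, uniformly over the $(\mathcal G_t)$-adapted reports bounded by $\log T$, and also for $m=m^\circ$,
\[
g(Z+Y[a],a)\simeq\varphi+\psi+(Z^U-\zeta^U)^\top Q(Z^U-\zeta^U)+\mathsf e ,
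\]
where, with $H_a:=-(A^\top N_a+N_aA)$,
\begin{align*}
\psi&:=\tilde g(Z)-2Z^\top HZ^V-(Z^U)^\top QZ^U,\\
\mathsf e&:=2Z^\top H(Z^V-\zeta^V)-2(Z^V-\zeta^V)^\top H\zeta^U-2Z^\top(H_a-H)\zeta .
\end{align*}
\end{lemma}

\begin{proof}
Let $q$ be adapted and absolutely continuous, with $\EE\sup_{t\le T}|q_t|^2\le C_a\log^2T$. Since $\int_0^tZ^\top(\dot q+A^\top q)=Z_t^\top q_t-\int_0^tq^\top\D W$, we have
\[
Z^\top(\dot q+A^\top q)\simeq0,\qquad\text{and likewise}\qquad(Z^U)^\top(\dot q+A^\top q)\simeq0 .
\]
We make three choices of $q$. Each satisfies the required bound, by \eqref{eq:R1} and the stability of $A$ and $\Theta$.

For $q=\Gamma Y[a]$ we get $Z^\top(G_{xx}Y[a]+G_{xv}a)\simeq Z^\top La$. Moreover $Z^\top Lb\simeq0$ by \eqref{eq:R2}, as $Z$ is centred and independent of $b$.

For $q=R\xi-N_a\zeta$, the relation $A^\top R+R\Theta=LK$ gives $\dot q+A^\top q=LK\xi+H_a\zeta$. Hence $Z^\top La\simeq-Z^\top H_a\zeta$.

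For $q=(N-P)\zeta^U$ we have $\dot q+A^\top q=(Q-H)\zeta^U+(N-P)\Pi_Um$. The last term is orthogonal to $Z^U\in\mathcal D$, by \eqref{eq:LMI}. Hence $(Z^U)^\top H\zeta^U\simeq(Z^U)^\top Q\zeta^U$.

Inserting these relations in \eqref{eq:split}, we find that $g(Z+Y[a],a)$ is equivalent to
\[
g(Y[a],a)+\tilde g(Z)-2Z^\top H\zeta^V-2(Z^V)^\top H\zeta^U-2(Z^U)^\top Q\zeta^U-2Z^\top(H_a-H)\zeta .
\]
This is the stated expression.
\end{proof}

Each of the four terms has its own role. The term $\varphi$ depends only on the reports and the public seed, and is audited by (T3). The Sender has no influence on $\psi$. The third term is nonnegative, and the watermark keeps $\mathsf e$ small.

\begin{proposition}\label{prop:S}
If the Receiver follows his prescription, then under every strategy of the Sender
\[
\EE\|v\|_T^2\le CT,\qquad\EE|\check X_T|^2=o(T),\qquad\EE\int_0^Tg(\check X,v)\ge(j^\rS-C\varepsilon)T-o(T).
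\]
\end{proposition}

\begin{proof}
The watermark has expected energy $O(\varrho^2T)=o(T)$. The first bound then follows from (T2). By \eqref{eq:R1}, $\EE\sup_{t\le T}|Y[a]_t|^2\le C_a\log^2T$, which gives the second.

By \eqref{eq:young} and \eqref{eq:PL}, removing the watermark from $v$ changes the cost by $o(T)$. The state after $\tau$ is then $Z_t+Y[v^p]_t+e^{A(t-\tau)}(Y[a]_\tau-Y[v^p]_\tau)$. Using \eqref{eq:R2} for $v^p$, we obtain
\[
\EE\int_0^Tg(\check X,v)=\EE\int_0^\tau g(Z+Y[a],a)+J^\rS(v^p)\,\EE[T-\tau]+o(T).
\]
As $J^\rS(v^p)\ge j^\rS$, it suffices to bound the first term from below by $j^\rS\EE\tau-C\varepsilon T-o(T)$.

In Case 1, $\Pi_V=I$. Lemma~\ref{lem:water} and \eqref{eq:R1} give $\EE\|a-a^\circ\|_\tau^2=o(T)$. By \eqref{eq:PL} and \eqref{eq:R2}, the term equals $\langle g(X^\circ,a^\circ)\rangle\EE\tau+o(T)$, and Lemma~\ref{lem:rule} concludes.

In Case 2, apply Lemma~\ref{lem:id} first to $m^\circ$. With Lemma~\ref{lem:rule} it gives $|\langle\varphi\rangle+\langle\psi\rangle-j^\rS|\le C\varepsilon$. Now apply it to $m$ and integrate up to $\tau$. By (T3), $\int_0^\tau\varphi\ge\langle\varphi\rangle\tau-\varepsilon T$. By \eqref{eq:R2}, $\EE\int_0^\tau\psi=\langle\psi\rangle\EE\tau+o(T)$. The quadratic form is nonnegative by \eqref{eq:LMI}, because $Z^U-\zeta^U\in\mathcal D$. Finally, $\zeta^V$ depends only on $\Pi_Vm$, so Lemmas~\ref{lem:water} and~\ref{lem:rule} give
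\[
\EE\|Z^V-\zeta^V\|_\tau^2\le2\varepsilon^2T+o(T).
\]
Together with (T2) and $|H_a-H|\le C\varepsilon$, this yields $\EE\int_0^\tau|\mathsf e|\le C\varepsilon T+o(T)$.
\end{proof}

\subsection{The equilibrium}

\begin{lemma}\label{lem:path}
If both players follow their prescriptions, then
\[
\Big|\EE\int_0^Tg(\check X,v)-j^\rS T\Big|+\Big|\EE\int_0^Tf(\check X,v)-j^\rR T\Big|\le\varepsilon T+o(T).
\]
\end{lemma}

\begin{proof}
Consider the play in which nobody stops and no message is truncated. In it, $m=\mu=\tilde\mu$. We check that, with probability tending to one, this is the actual play.

Gaussian tails give $\max_k|\tilde\mu_k|\le\log T$ with probability tending to one. The process $\delta\sum_{l\le k}|\tilde\mu_l|^2-kd$ has total drift at most $dT^{2/3}$ and fluctuations of order $\sqrt T$, so \eqref{eq:Stest} occurs with vanishing probability. In \eqref{eq:score} the first sum is zero and the martingales are of order $T^{2/3}$, so the same holds for (T1). Since $\EE\|\tilde\mu-m^\circ\|_T^2=o(T)$, it holds for (T2) and (T3) as well, by \eqref{eq:R1}, \eqref{eq:PL} and \eqref{eq:R2}.

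These three estimates also show that the realised average costs converge in probability to $\langle g(X^\circ,a^\circ)\rangle$ and $\langle f(X^\circ,a^\circ)\rangle$. In the actual play, these averages are dominated by $C(1+T^{-1}\|v\|_T^2+T^{-1}\|Z\|_T^2)$, which is bounded in $L^2$ thanks to (T2). So their expectations converge too.
\end{proof}

\begin{proposition}\label{prop:eq}
In Cases 1 and 2, $j$ is the cost of a uniform equilibrium.
\end{proposition}

\begin{proof}
For $i\ge1$ take $\varepsilon=2^{-i}$. Choose a round length $T^{(i)}\ge2$ so large that the terms $o(T)$ in Propositions~\ref{prop:R} and~\ref{prop:S} and in Lemma~\ref{lem:path} are at most $\varepsilon T^{(i)}$. For $i=1,2,\dots$ in turn, play this round $n_i$ times, where $n_iT^{(i)}\ge iT^{(i+1)}$. Let $s_l$, $T_l$ and $\varepsilon_l$ be the starting date, length and parameter of the $l$-th round played. As $t\to\infty$, the round in progress at time $t$ has length $o(t)$, and $\sum_{s_l\le t}\varepsilon_lT_l=o(t)$.

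Let the Sender use any strategy. By Proposition~\ref{prop:S}, $\EE\|v\|_t^2\le Ct$ for large $t$, so the Receiver's prescription is indeed a strategy. Concatenate the processes $\check X$ of the successive rounds. Then
\[
X_t-\check X_t=e^{At}x_0+\sum_{0<s_l\le t}e^{A(t-s_l)}\check X_{s_l-},
\]
and \eqref{eq:young} gives $\EE\|X-\check X\|_t^2\le C(1+\sum_{s_l\le t}\varepsilon_lT_l)=o(t)$. By \eqref{eq:PL} we may compute both costs with $\check X$, and the unfinished round contributes $o(t)$. Summing over the rounds, Lemma~\ref{lem:path} gives $(J^\rS_t,J^\rR_t)\to j$ under the prescriptions. Proposition~\ref{prop:S} gives $J_t^\rS\ge j^\rS-o(1)$ uniformly over the Sender's deviations.

Now consider a deviation of the Receiver and a horizon $t\ge1$ with $J_t^\rR\le j^\rR$. By \eqref{eq:coer} and \eqref{eq:young}, $\sum_{s_l\le t}\EE|X_{s_l}|^2\le Ct$. Fix $l_0$. Use \eqref{eq:coer} on $[0,s_{l_0}]$ and on the unfinished round, and Proposition~\ref{prop:R} on all other rounds. This gives $J_t^\rR\ge j^\rR-C\varepsilon_{l_0}-o(1)$, uniformly over such deviations. Let $t\to\infty$ and then $l_0\to\infty$.
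\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:A} and~\ref{th:B}]
Theorem~\ref{th:A} follows from Propositions~\ref{prop:nec} and~\ref{prop:eq}. So does the equality in Theorem~\ref{th:B}, once we show that for quadratic $g$ the supremum $J^\rS_{\max}$ is attained when it is finite. Write a punishment as $v_c+\tilde v$, with $v_c$ constant and $\tilde v$ of mean zero. The periodic response to $\tilde v$ has mean zero, so $J^\rS(v_c+\lambda\tilde v)=J^\rS(v_c)+\lambda^2q(\tilde v)$ for a quadratic form $q$. If the supremum is finite, then $q\le0$ and constant controls suffice. A quadratic function on $\RR^r$ that is bounded above attains its supremum.

The constraints on $\mm$ are closed and convex. By \eqref{eq:stat} and the stability of $\mathbf A$, we have $\EE_\mm|S|^2\le C(1+\EE_\mm|v|^2)$. The constraint $j^\rR(\mm)\le J_0^\rR$ then bounds $\EE_\mm|v|^2$, and hence $\mm$. So $\mathcal E$ is compact and convex.
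\end{proof}

\subsection{The value of commitment}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Let $V=\RR^d$. The feasible pairs with $j^\rR\le J_0^\rR$ form a closed set, by a diagonal argument. This set is bounded, by \eqref{eq:coer} and \eqref{eq:young}, and it contains the costs of silence. Let $j_*$ minimise $j^\rS$ over it. Then $j_*^\rS\le J_0^\rS$, so $j_*$ is the cost of a uniform equilibrium by Theorem~\ref{th:A}. In particular $J^\rS_{\rm c}\le j_*^\rS$. Conversely, any best response of the Receiver has $\limsup_TJ_T^\rR\le J_0^\rR$. Along horizons with $\EE|X_{T_n}|^2$ bounded, the costs have a limit point in the set above. Hence $\limsup_TJ^\rS_T\ge j_*^\rS$.

Let $V\ne\RR^d$. The symmetric matrices $\Gamma_0>0$ with $A^\top\Gamma_0+\Gamma_0A<0$ form a nonempty open set, and the linear map $\Gamma_0\mapsto B^\top\Gamma_0\Pi_U$ is not zero. So we can choose such a matrix for which $K_0:=B^\top\Gamma_0$ satisfies $K_0\Pi_U\neq0$. Fix a unit vector $e\in\RR^r$ and put
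\[
h:=v+K_0x,\qquad f:=x^\top(K_0^\top K_0-A^\top\Gamma_0-\Gamma_0A)x+|v|^2,\qquad g:=e^\top h-|h|^2 .
\]
It\^o's formula gives
\begin{equation}\label{eq:square}
\frac1T\EE\|h\|_T^2=J^\rR_T-\Tr\Gamma_0+\frac1T\EE\big[X_T^\top\Gamma_0X_T-x_0^\top\Gamma_0x_0\big].
\end{equation}
Here $v_0=0$ and $J_0^\rR=\Tr\Gamma_0+s^2$, where $s:=\lim_t(\EE|K_0Z_t|^2)^{1/2}>0$.

The matrix $A-BK_0$ is stable, with Lyapunov matrix $\Gamma_0$. So the feedback $v=-K_0X-se$ has stationary moments, with $h\equiv-se$ and cost $J_0^\rR$ to the Receiver. Apply Theorem~\ref{th:B} to an auxiliary Sender with the affine cost $e^\top h$, for whom $N=0$ and $J^\rS_{\max}\ge0$. We get a pair of strategies in which the Receiver best responds, $J^\rR_T\to J_0^\rR$, and the expected average of $e^\top h$ tends to $-s$. By \eqref{eq:square}, the commitment value for $g$ satisfies $J^\rS_{\rm c}\le-s-s^2$.

Now take an equilibrium for $g$, with $\mm$ and $T_n$ as in Proposition~\ref{prop:nec}. By \eqref{eq:square}, $\EE_\mm|h|^2\le s^2$. Therefore $j^\rS\ge-s-s^2$, with equality only if $\EE_\mm|h+se|^2=0$. Suppose that equality holds, and let the Sender deviate as in Step 3 of that proof, with $W':=\Pi_VW-\Pi_UW$. Then $X=X'+2Z^U$, and along $T_n$ her cost tends to
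\[
-s-s^2-4\lim_t\EE|K_0Z^U_t|^2<-s-s^2 ,
\]
which is a contradiction. Since $\mathcal E$ is compact, $\min_{\mathcal E}j^\rS>-s-s^2\ge J^\rS_{\rm c}$.
\end{proof}

\section{Application results}\label{sec:res}

The model of Section~\ref{sec:app} satisfies Assumption~\ref{ass}, with $d=r=1$, $A=-\kappa$ and $B=1$. If consumption has long-run mean $\bar x$ and variance $z$, the producer's cost is
\[
\mathcal C(\bar x,z):=(g_0-p_0)\bar x+k_{\rm I}(\bar x^2+z).
\]
Define the compact set
\[
\mathcal O:=\big\{(\bar x,z):\ z>0,\ \ 4\kappa\beta^2z\,(\bar x-m_\infty)^2\le(1-2\kappa z)(2\beta^2z-\kappa)\big\}.
\]

\begin{proposition}\label{prop:meter}
\begin{itemize}
\item[i)] Let the effort be hidden. The producer's lowest equilibrium cost is $\min_{\mathcal O}\mathcal C$. If $g'(m_\infty)\neq0$, every minimiser has $\bar x\ne m_\infty$, and the minimum is strictly below the infimum of her cost over static devices, even free ones.
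\item[ii)] Let the effort be observed. If $k_{\rm I}\ge0$, her lowest equilibrium cost is again $\min_{\mathcal O}\mathcal C$. If $k_{\rm I}<0$, then $\mathcal E=\{(J_0^\rS,J_0^\rR)\}$.
\end{itemize}
\end{proposition}

\begin{proof}
For a stationary $\mm$, equation \eqref{eq:stat} gives $\EE_\mm v=\kappa(\bar x-\ell)$ and $\operatorname{Cov}(X,v)=\kappa z-\frac12$. So $z>0$ and $\operatorname{Var}v\ge(1-2\kappa z)^2/(4z)$. Substituting in $f$,
\begin{equation}\label{eq:oval}
2\gamma\big(j^\rR(\mm)-J_0^\rR\big)\ge\beta^2(\bar x-m_\infty)^2-\frac{(1-2\kappa z)(2\beta^2z-\kappa)}{4\kappa z}.
\end{equation}
Equality holds for the feedback $v=\kappa(\bar x-\ell)+(\kappa-\frac1{2z})(X-\bar x)$. Thus $\mathcal O$ is exactly the set of pairs compatible with $j^\rR\le J_0^\rR$. It contains the point of silence $(m_\infty,1/(2\kappa))$, so $\min_{\mathcal O}\mathcal C\le J_0^\rS$.

i) Here $U=\{0\}$, and the first claim follows from Theorem~\ref{th:B}. The polynomial $(1-2\kappa z)(2\beta^2z-\kappa)$ has simple roots. So from any point $(m_\infty,z)\in\mathcal O$, one can move $\bar x$ by $\pm t$ and stay in $\mathcal O$ by moving $z$ by $O(t^2)$. If $g'(m_\infty)\ne0$, no such point is a minimiser. Static devices only reach points of the compact segment $\{m_\infty\}\times[1/(2\beta),1/(2\kappa)]\subset\mathcal O$.

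ii) Here $U=\RR$ and $L=k_{\rm I}/(2\kappa)$, so credibility reads $k_{\rm I}\,\EE_\mm[Zv]\le0$. For $(\bar x,z)\in\mathcal O$, the feedback above has $\EE_\mm[Zv]=(2\kappa z-1)/(2\kappa z+1)\le0$. It is therefore credible if $k_{\rm I}\ge0$. If $k_{\rm I}<0$, credibility and \eqref{eq:stat} give $\operatorname{Cov}(X-Z,Z)=\EE_\mm[Zv]/(2\kappa)\ge0$, and so $z\ge1/(2\kappa)$. The only such point of $\mathcal O$ is the point of silence, where \eqref{eq:oval} forces $j^\rR=J_0^\rR$.
\end{proof}

The producer pays the consumer with information, and he repays her with a change in his average consumption. The set $\mathcal O$ is widest at $z=1/(2\beta)$, where $|\bar x-m_\infty|$ reaches $(1-\kappa/\beta)/\sqrt{2\kappa}$. This is a fraction $1-\kappa/\beta$ of the standard deviation of uninformed consumption.

When $k_{\rm I}<0$ the producer profits from volatility, and she would like to pay with false information. If she observes the effort, she can recover the natural noise and simulate a flawless false display, so no trade takes place. If she does not, the consumer can check the display against small random changes in his own usage. When $g'(m_\infty)\neq0$, her best equilibrium is then strictly better with the meter that sees less.

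\section{Conclusion}\label{sec:concl}

In the long run, a Receiver who acts on the state can verify the Sender's reports in the directions that he can push unseen. If these span the state space, cheap talk achieves the commitment value. If they do not, and costs are quadratic, the Sender's incentives come down to a positive-real condition on the remaining directions.

Three questions are left open. The first concerns exact equilibria under discounting, where the watermark has a positive cost and the Receiver must be made willing to randomise. The second concerns unstable drift matrices, for which silence may be infinitely costly. The third concerns a mean field of Receivers, where one agent's watermark might certify a report about a common state to all the others.

\appendix

\section{Construction of the rules}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
\emph{Case 1.} Take $v^n$ and $T_n$ as in the definition of feasibility. By \eqref{eq:coer}, $\EE\|v^n\|_{T_n}^2\le CT_n$. By \eqref{eq:PL}, we may start the state at $0$.

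On $[0,T_n]$, consider the controls that are constant on the cells of a dyadic partition, with values that are bounded Lipschitz functions of the seeds and of the increments of $W$ over the earlier cells. They are dense in the space of square-integrable controls. Indeed, simple predictable processes are dense, and their values are approximated in $L^2$ by functions of finitely many dyadic increments, by martingale convergence. These functions are in turn approximated by bounded Lipschitz ones. So we may assume that $v^n$ has this form, with mesh $\delta\le\varepsilon$.

Repeat $v^n$ on successive blocks of length $T_n$, replacing the seeds by fresh public ones and the increments by $\delta m_k$. This is a block rule, with $a^\circ=\overline{a^\circ}$ and $\langle|a^\circ|^2\rangle\le C$. By \eqref{eq:young}, the difference between $X^\circ$ and the state restarted from $0$ in each block has mean power at most $C\,\EE|X_{T_n}|^2/T_n$, which tends to zero. By \eqref{eq:PL}, the long-run costs of the rule tend to $j$.

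\emph{Case 2.} Let $(S_\mm,v_\mm)$ be the mean of $(S,v)$ under $\mm$, and let $\Sigma_{SS},\Sigma_{vS},\Sigma_{vv}$ be the blocks of its covariance matrix. Put $K:=\Sigma_{vS}\Sigma_{SS}^{+}$, where $^+$ is the pseudo-inverse. Positivity gives $\Sigma_{vS}=K\Sigma_{SS}$ and $\Sigma':=\Sigma_{vv}-K\Sigma_{SS}K^\top\ge0$. With $\Theta_0:=\mathbf A+\mathbf BK$, equation \eqref{eq:stat} becomes
\[
\Theta_0\Sigma_{SS}+\Sigma_{SS}\Theta_0^\top+\mathbf D\mathbf D^\top=0 .
\]
If $\Sigma_{SS}x=0$, this gives first $\mathbf D^\top x=0$ and then $\Sigma_{SS}\Theta_0^\top x=0$. So the range of $\Sigma_{SS}$ contains that of $\mathbf D$ and is invariant under $\Theta_0$. On this range $\Sigma_{SS}$ is positive definite. Hence, for every $\vartheta>0$, the restriction $\Theta$ of $\Theta_0-\vartheta I$ to this range is stable.

Let $W^0$ be a Brownian motion generated by the public seed. Let $\Psi$ be the stationary solution, in the range of $\Sigma_{SS}$, of
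\[
\D\Psi=\Theta\Psi\,\D t+\mathbf D\,\D W+\sqrt{2\vartheta}\,\Sigma_{SS}^{1/2}\D W^0 .
\]
Its covariance is $\Sigma_{SS}$. Let $\chi$ be an independent, public, centred stationary Ornstein--Uhlenbeck process with covariance $\Sigma'$ and mean-reversion rate $1/\vartheta$. Put $v:=v_\mm+K\Psi+\chi$. Then $(S_\mm+\Psi,v)$ has exactly the moments $\mm$. If $S$ is the stationary response to $v$, the error $\epsilon:=S-S_\mm-\Psi$ solves
\[
\D\epsilon=(\mathbf A\epsilon+\vartheta\Psi+\mathbf B\chi)\D t-\sqrt{2\vartheta}\,\Sigma_{SS}^{1/2}\D W^0 .
\]
As $\mathbf A$ is stable, $\EE|\epsilon_t|^2=O(\vartheta)$. So the moments of $(1,S,v)$ tend to $\mm$ as $\vartheta\to0$, and the associated costs and matrix $N$ converge as well.

Let $\xi$ be the part of $\Psi$ driven by $W$, and put $G:=\mathbf D$ and $b:=v-K\xi$. By the It\^o isometry, the matrix $N$ associated with $v$ is $-\int_0^\infty e^{A^\top s}LKe^{\Theta s}G\,\D s=N_a$. Fix $\vartheta$ so small that the costs and this matrix are within $\varepsilon/4$ of their targets.

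It remains to replace $\D W$ by $m^\circ\D t$. In the response of a stable linear system, this averages the kernel over the cells and delays it by one cell. The response therefore changes by $O(\delta)$ in mean square, uniformly in time. This applies to $\xi$, $\zeta^U$ and $\zeta^V$, and initial values do not affect long-run averages. Moreover $\EE|a^\circ_t-a^\circ_s|^2=O(\delta)$ for $|t-s|\le\delta$. All the required bounds follow for $\delta$ small enough.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[A\"id et~al.(2024)]{ABCC24} R.~A\"id, O.~Bonesini, G.~Callegaro and L.~Campi. Continuous-time persuasion by filtering. arXiv:2410.07735, 2024.

\bibitem[Ball(2023)]{Ball23} I.~Ball. Dynamic information provision: rewarding the past and guiding the future. \emph{Econometrica}, 91(4), 2023.

\bibitem[Best and Quigley(2024)]{BQ24} J.~Best and D.~Quigley. Persuasion for the long run. \emph{Journal of Political Economy}, 132(5), 2024.

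\bibitem[Buckdahn et~al.(2004)]{BCR04} R.~Buckdahn, P.~Cardaliaguet and C.~Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM Journal on Control and Optimization}, 43(2), 2004.

\bibitem[Crawford and Sobel(1982)]{CS82} V.~Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6), 1982.

\bibitem[Escobar and Toikka(2013)]{ET13} J.~Escobar and J.~Toikka. Efficiency in games with Markovian private information. \emph{Econometrica}, 81(5), 2013.

\bibitem[Hart(1985)]{Hart85} S.~Hart. Nonzero-sum two-person repeated games with incomplete information. \emph{Mathematics of Operations Research}, 10(1), 1985.

\bibitem[Jackson and Sonnenschein(2007)]{JS07} M.~Jackson and H.~Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1), 2007.

\bibitem[Jain(2026)]{Jain26} A.~Jain. Dynamic cheap talk without feedback. arXiv:2604.26443, 2026.

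\bibitem[Kamenica and Gentzkow(2011)]{KG11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6), 2011.

\bibitem[L\'evy(1956)]{Levy56} P.~L\'evy. A special problem of Brownian motion, and a general theory of Gaussian random functions. \emph{Proceedings of the Third Berkeley Symposium}, vol.~2, 1956.

\bibitem[Lin and Liu(2024)]{LL24} X.~Lin and C.~Liu. Credible persuasion. \emph{Journal of Political Economy}, 132(7), 2024.

\bibitem[Mo and Sinopoli(2009)]{MS09} Y.~Mo and B.~Sinopoli. Secure control against replay attacks. \emph{47th Allerton Conference on Communication, Control, and Computing}, 2009.

\bibitem[Radner(1985)]{Radner85} R.~Radner. Repeated principal-agent games with discounting. \emph{Econometrica}, 53(5), 1985.

\bibitem[Rahman(2012)]{Rahman12} D.~Rahman. But who will monitor the monitor? \emph{American Economic Review}, 102(6), 2012.

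\bibitem[Rantzer(1996)]{Rantzer96} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems \& Control Letters}, 28(1), 1996.

\bibitem[Renault et~al.(2013)]{RSV13} J.~Renault, E.~Solan and N.~Vieille. Dynamic sender-receiver games. \emph{Journal of Economic Theory}, 148(2), 2013.

\bibitem[Sar{\i}ta\c{s} et~al.(2020)]{SYG20} S.~Sar{\i}ta\c{s}, S.~Y\"uksel and S.~Gezici. Dynamic signaling games with quadratic criteria under Nash and Stackelberg equilibria. \emph{Automatica}, 115, 2020.

\bibitem[Satchidanandan and Kumar(2017)]{SK17} B.~Satchidanandan and P.~R. Kumar. Dynamic watermarking: active defense of networked cyber-physical systems. \emph{Proceedings of the IEEE}, 105(2), 2017.

\bibitem[Sayin and Ba\c{s}ar(2022)]{SB22} M.~O. Sayin and T.~Ba\c{s}ar. Bayesian persuasion with state-dependent quadratic cost measures. \emph{IEEE Transactions on Automatic Control}, 67(3), 2022.

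\bibitem[Zhao et~al.(2024)]{ZMRT24} W.~Zhao, C.~Mezzetti, L.~Renou and T.~Tomala. Contracting over persistent information. \emph{Theoretical Economics}, 19(2), 2024.

\end{thebibliography}

\end{document}
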